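\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{A Criterion of Asymptotic Normality for $U$- and $V$-statistics of an Absolutely Regular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be a nonhomogeneous $U$- or $V$-statistic of fixed order of an absolutely regular sequence, where both the kernel and the distribution may depend on $n$. Suppose that $U_n$ converges in distribution, and that deleting a bounded number of stretches of observations, each no longer than the mixing time, changes it negligibly. We prove that the limit is normal if and only if a block jackknife sum of squares is bounded by a constant with probability tending to one. A second equivalent condition is that the tails of the limit are $O(e^{-ax\ln x})$ for every $a$. No stationarity, mixing rate, moment or degeneracy assumption is needed. For independent identically distributed observations and symmetric square integrable kernels, negligibility is automatic, and the standardized $U$-statistic is asymptotically standard normal exactly when its usual jackknife variance estimate is relatively stable. For bounded kernels, under a mixing rate and a negligibility condition on the Hoeffding components, we also extend de~Jong's fourth moment theorem.
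\end{abstract}

\section*{Introduction}

W.~Hoeffding~\cite{Hoeff} proved the asymptotic normality of nondegenerate statistics
\begin{equation}\label{U1}
\sum_{1\le j_1<\ldots<j_r\le n}f(X_{j_1},\ldots,X_{j_r})
\end{equation}
of independent observations by approximating them with linear ones. K.~Yoshihara~\cite{Yosh} carried this over to stationary absolutely regular sequences; see~\cite{Gir} for recent results.

When one counts repeated tuples or close pairs of points, the kernel $f$ and the law of the observations change with $n$. V.~Mikhailov and N.~Mezhennaya~\cite{MM} studied this \textit{wide triangular array scheme}, allowing the kernel to depend on the indices as well. They used a development of S.~Janson's method~\cite{Janson}. In particular, they obtained asymptotic normality for uniformly bounded kernels when the absolute regularity coefficients decay faster than any power and the variance is at least $Cn^{2(r-1)+\varkappa}$, $\varkappa>0$.

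For independent observations, so large a variance forces the linear part of the statistic to dominate. But statistics without a linear part can also be asymptotically normal~\cite{Hall}. The main result of this kind is due to P.~de~Jong.

\begin{theorem}[de Jong~\cite{dJ}]\label{dJ}
Let $r$ be fixed. For each $n$, let $W=\sum_{|S|=r}W_S$, where $W_S$ is a function of $(\xi_j)_{j\in S}$ for finitely many independent variables $\xi_j$, and its mean in each of its arguments is zero. If $\E W^2\to1$, $\E W^4\to3$ and $\max_j\sum_{S\ni j}\E W_S^2\to0$, then $W$ converges in distribution to the standard normal law.
\end{theorem}

Rates of convergence and multivariate versions are given in~\cite{DP,Dob}. Sufficient conditions for degenerate statistics of order two under absolute regularity are given in~\cite{FanLi}. These results do not characterize normality for a general statistic, in which components of several orders may have comparable size. There the fourth moment does not decide the question (see Section~\ref{s:rem}).

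For sums of independent, individually negligible variables, two complete answers are classical. By D.~Raikov's theorem~\cite{Raikov}, asymptotic normality is equivalent to relative stability of the sum of squares. Also, the limit is infinitely divisible, so it is normal as soon as its tails are $O(e^{-ax\ln x})$ for every $a$ (see~\cite{Steutel}). For Wiener integrals of one fixed order, the criterion of D.~Nualart and S.~Ortiz-Latorre~\cite{NOL} plays the role of Raikov's theorem. Limits of polynomials in a fixed i.i.d.\ sequence with all moments are described in~\cite{HMP}. Neither of the last two settings includes the rare events which produce Poisson-type limits for varying kernels.

We show that, under a negligibility condition, both classical criteria hold for $U$- and $V$-statistics of every fixed order in the wide triangular array scheme, with no restriction on the rate of mixing. To our knowledge, this is new even for independent observations.

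\section{Limit Theorems}

For every $n$, let $X_{n,1},\ldots,X_{n,n}$ be random elements of arbitrary measurable spaces. The absolute regularity coefficient $\beta_n(m)$ is the maximum over $t$ of the total variation distance between the joint law of $(X_{n,s})_{s\le t}$, $(X_{n,s})_{s\ge t+m}$ and the product of their laws. Fix $r$ and put
\begin{equation}\label{U}
U_n=\sum_{I\subset\{1,\ldots,n\},\ 1\le|I|\le r}f_{n;I}(X_{n,j};\,j\in I),
\end{equation}
where the $f_{n;I}$ are real measurable functions. This covers nonhomogeneous $U$-statistics. It also covers $V$-statistics, if their terms are grouped by the set of distinct indices. Any centering and normalization may be included in the kernels. We write $\D$ for the variance, $U_n^*=(U_n-\E U_n)/\sqrt{\D U_n}$, and $\Rightarrow$ for convergence in distribution. Normal laws may be degenerate, and $n$ may run through a subsequence.

For $G\subset\{1,\ldots,n\}$, let $U_n^G$ be the sum of the terms of~\eqref{U} with $I\cap G=\varnothing$. Our negligibility condition is the following.

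\medskip
\noindent\textbf{(N)} \textit{There are integers $m_n\ge1$ with $\beta_n(m_n)\to0$ such that $U_n-U_n^{G_n}\to0$ in probability whenever $G_n$ is a union of a bounded number of intervals of length at most $m_n$.}
\medskip

For a fixed absolutely regular sequence it is enough that deleting any bounded number of observations is negligible, since $m_n$ may then grow arbitrarily slowly. If $|f_{n;I}|\le F_n$, $\beta_n(m_n)\to0$ and $F_nm_nn^{r-1}=o(\sqrt{\D U_n})$, then (N) holds for $U_n^*$ with termwise centering, by counting the deleted terms. In particular it holds under the hypotheses of~\cite{MM}.

A \textit{block system} is a collection of disjoint intervals $B_1,\ldots,B_K\subset\{1,\ldots,n\}$ depending on $n$. Let $G$ be the complement of their union, put $\xi_j=(X_{n,t})_{t\in B_j}$, and write $U_n^G=W(\xi_1,\ldots,\xi_K)$. Take copies $\xi_j'$ of $\xi_j$, independent of each other and of the observations, and put
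\begin{equation}\label{J}
\Delta_j=W(\xi_1,\ldots,\xi_K)-W(\xi_1,\ldots,\xi_j',\ldots,\xi_K),\qquad
J_n=J(W)=\frac12\sum_{j=1}^K\Delta_j^2 .
\end{equation}
This is the block form of the jackknife sum in the Efron--Stein inequality~\cite{ES}. We call the system \textit{admissible} if

1) the total variation distance between the law of $(\xi_1,\ldots,\xi_K)$ and the product of its marginals tends to zero;

2) $U_n-U_n^G\to0$ in probability;

3) $\max_j\E\min(1,|\Delta_j|)\to0$.

If the gaps between blocks have length at least $m$, the distance in 1) is at most $(K-1)\beta_n(m)$, by induction on $K$. For independent observations satisfying (N), the single observations form an admissible system.

\begin{theorem}\label{main}
Let {\rm(N)} hold and $U_n\Rightarrow Z$. Then admissible block systems exist, and for each of them the following statements are equivalent:

{\rm(a)} $Z$ is normal;

{\rm(b)} $J_n-c_n\to0$ in probability for some bounded sequence of numbers $c_n$;

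{\rm(c)} $\PP\{J_n>c\}\to0$ for some number $c$;

{\rm(d)} $\PP\{|Z|>x\}=O(e^{-ax\ln x})$ as $x\to\infty$, for every $a>0$.
\end{theorem}

Thus an upper bound with an arbitrary constant, either on the jackknife sum or of sub-Gaussian type on the tails, already forces a normal limit.

\begin{corollary}\label{c1}
Let {\rm(N)} hold, $\E U_n=0$ and $\D U_n=1$. Then $U_n\Rightarrow N(0,1)$ if and only if the variables $U_n^2$ are uniformly integrable and {\rm(c)} holds for some, equivalently for every, admissible system.
\end{corollary}

The next property is known for Wiener integrals from~\cite{PT}.

\begin{corollary}\label{c2}
Let finitely many statistics~\eqref{U} of the same observations satisfy {\rm(N)} with the same $m_n$. If each has a normal limit, then every limit point of their joint distribution is normal.
\end{corollary}

For independent observations, uniform integrability need not be assumed.

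\begin{theorem}\label{ind}
Let $X_{n,1},\ldots,X_{n,n}$ be independent, let the terms of~\eqref{U} be square integrable, and let $\D U_n>0$. Put $d_{n,j}=U_n^*-\E(U_n^*\mid X_{n,t},\,t\ne j)$ and $Q_n=\sum_jd_{n,j}^2$. If $\max_j\E d_{n,j}^2\to0$, then
$$
U_n^*\Rightarrow N(0,1)\quad\text{if and only if}\quad Q_n/\E Q_n\to1\ \text{in probability}.
$$
Suppose in addition that the observations are identically distributed and $U_n$ has the form~\eqref{U1} with a symmetric kernel $f_n$. Then $\max_j\E d_{n,j}^2\to0$ holds automatically, and $Q_n$ may be replaced by $\sum_j(R_j-\bar R)^2$, where $R_j$ is the sum of the terms containing the index $j$ and $\bar R=n^{-1}\sum_jR_j$.
\end{theorem}

Up to a nonrandom factor, the last sum of squares is the usual delete-one jackknife estimate of variance.

We return to dependent observations and suppose that $|f_{n;I}|\le F_n$. Expanding every kernel in its Hoeffding decomposition with respect to the product of the marginal laws gives
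$$
U_n=\theta_n+\sum_{k=1}^rU_n^{(k)},\qquad U_n^{(k)}=\sum_{|S|=k}g_{n;S}(X_{n,j};\,j\in S),
$$
where the integral of $g_{n;S}$ in any one argument is zero. We call a sequence $Y_n$ with bounded variances \textit{asymptotically normal} if the L\'evy distance between the law of $Y_n-\E Y_n$ and $N(0,\D Y_n)$ tends to zero.

\begin{theorem}\label{four}
Let $|f_{n;I}|\le F_n$, $\D U_n>0$, and
\begin{equation}\label{rate}
\beta_n(m_n)F_n^2n^{2r}/\D U_n\to0\quad\text{for some } m_n=o(n).
\end{equation}
Suppose that, for each $k$, every sum of $o(n^k)$ terms of $U_n^{(k)}$ has variance $o(\D U_n)$. Put $Y_n^{(k)}=(U_n^{(k)}-\E U_n^{(k)})/\sqrt{\D U_n}$. Then $U_n^*\Rightarrow N(0,1)$ if and only if every $Y_n^{(k)}$ is asymptotically normal. This is the case if
\begin{equation}\label{k4}
\E\bigl(Y_n^{(k)}\bigr)^4-3\bigl(\D Y_n^{(k)}\bigr)^2\to0,\qquad k=1,\ldots,r.
\end{equation}
\end{theorem}

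For completely degenerate kernels of order $r$, condition~\eqref{k4} reads $\E(U_n^*)^4\to3$.

\section{On the Method of Proof}

We first treat functions of independent variables with bounded moments of all orders, and then remove the moment assumptions. The resulting statements involve only convergence in distribution and in probability. They are therefore stable under a change of measure that is small in total variation, which is why Theorem~\ref{main} needs no mixing rate.

Let $\xi_1,\ldots,\xi_K$ be independent. Everything except $r$ may depend on $n$, and we usually omit this index. Let $\E_j$ denote integration in $\xi_j$, and put $\nabla_j=1-\E_j$, $\nabla_S=\prod_{j\in S}\nabla_j$, $\xi_S=(\xi_j)_{j\in S}$. An integrable function $W$ has the Hoeffding decomposition
$$
W=\sum_SW_S,\qquad W_S=\nabla_S\prod_{j\notin S}\E_jW,\qquad \nabla_SW=\sum_{I\supset S}W_I .
$$
Put $W^{(k)}=\sum_{|S|=k}W_S$. We say that $W$ has \textit{order at most $r$} if it is a finite sum of functions of at most $r$ variables each. For such $W\in L^2$, the components with $|S|>r$ vanish, and $Q(W)=\sum_j(\nabla_jW)^2$ satisfies
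\begin{equation}\label{ES}
\D W\le\E Q(W)=\sum_S|S|\,\E W_S^2\le r\,\D W .
\end{equation}

We use two published inequalities. The first is due to J.~Bourgain~\cite{Bour} (see also~\cite{Kw10}): for $1<p<\infty$ and any $W\in L^p$, of whatever order,
\begin{equation}\label{Bour}
\|W^{(k)}\|_p\le C(p,k)\|W\|_p .
\end{equation}
The second is A.~Bonami's inequality~\cite{Bon}, in the following form. On polynomials of degree at most $d$ in independent random signs, all the $L^p$ norms, $1\le p<\infty$, are equivalent, with constants depending only on $d$ and the exponents.

Below, $C$ denotes constants depending only on $r$. In particular they do not depend on $p$. We write $[Y]_p=\limsup_n\|Y_n\|_p$. A sequence $W=W_n$ of order at most $r$ is called \textit{regular} if it is bounded in every $L^p$, $p<\infty$, and $\max_j\|\nabla_jW\|_2\to0$.

\begin{theorem}\label{core}
Let $W$ be regular and $[W]_p=o(p/\ln p)$ as $p\to\infty$. Then
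\begin{equation}\label{concl}
\sum_j\E(\nabla_jW)^4\to0,\qquad \D Q(W)\to0,
\end{equation}
and $W,W^{(1)},\ldots,W^{(r)}$ are asymptotically normal.
\end{theorem}

The proof shows that a failure of the first relation in~\eqref{concl} makes the moments grow at least like those of a Poisson law. If only the second relation fails, they grow at least like those of an exponential law.

\begin{remark}
On the discrete cube, the principle that low degree and small influences force lower bounds on tails is due to I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell~\cite{DFKO}. Step~2 below follows this idea. The interpolation argument in Lemma~\ref{mult} is familiar from decoupling theory~\cite{Kw87}. Lemma~\ref{ros} is a known inequality (see~\cite{GLZ,KLLM}), and we include its short proof. Step~3 is a standard use of Stein's method for characteristic functions.
\end{remark}

\section{Proof of Theorem~\ref{core}}

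For signs $\eps_j=\pm1$, put $\eps_S=\prod_{j\in S}\eps_j$. Random signs are always uniform and independent of everything else, and $\E_\eps$ is the mean over them. For $A\subset\{1,\ldots,K\}$, let $\Pi^A_{ab}F$ be the sum of the components $F_S$ with $|S\cap A|=a$ and $|S\setminus A|=b$.

\begin{lemma}\label{mult}
Let $F\in L^p$, $p\ge1$, have order at most $r$ and take values in a Euclidean space. For all $A,a,b$ and all signs, the $L^p$ norms of
$$
\Pi^A_{ab}F,\qquad\sum_S\eps_SF_S,\qquad\sum_j\eps_j\nabla_jF,\qquad\Bigl(\sum_j|\nabla_jF|^2\Bigr)^{1/2}
$$
are at most $C\|F\|_p$. For real $W\in L^p$ of order at most $r$ and $p\ge2$,
\begin{equation}\label{subg}
\|W-\E W\|_p\le C\sqrt p\,\bigl\|Q(W)^{1/2}\bigr\|_p .
\end{equation}
\end{lemma}

\begin{proof}
For $z_j\in[0,1]$ the operator $\prod_j(z_j+(1-z_j)\E_j)$ is a contraction of $L^p$. Taking $z_j=u$ on $A$ and $z_j=v$ outside $A$, we get
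$$
\Bigl\|\sum_{a+b\le r}u^av^b\,\Pi^A_{ab}F\Bigr\|_p\le\|F\|_p,\qquad u,v\in[0,1].
$$
Lagrange interpolation on a fixed grid bounds the coefficients, which gives the first claim. For $A=\{j:\eps_j=1\}$, the second and third expressions equal $\sum(-1)^b\Pi^A_{ab}F$ and $\sum(a-b)\Pi^A_{ab}F$. The fourth bound follows from the third by averaging over the signs and using the Khinchin--Kahane inequality.

Let $A$ now be a uniformly random subset. The mean of $\Pi^A_{1,k-1}W$ over $A$ is $k2^{-k}W^{(k)}$. For fixed $A$ we have $\Pi^A_{1,k-1}W=\sum_{j\in A}V_j$, where the variables $V_j=\Pi^A_{1,k-1}\nabla_jW$ are independent and centered given $\xi_{A^c}$. Symmetrization and Khinchin's inequality give
$$
\Bigl\|\sum_{j\in A}V_j\Bigr\|_p\le2\sqrt p\,\Bigl\|\Bigl(\sum_{j\in A}V_j^2\Bigr)^{1/2}\Bigr\|_p .
$$
Applying the first claim to $F=(\nabla_jW)_j$ and summing over $k$, we obtain~\eqref{subg}.
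\end{proof}

By conditional orthogonality,
$$
v_S:=\E\bigl((\nabla_SW)^2\mid\xi_S\bigr)=\sum_{I\supset S}\E(W_I^2\mid\xi_S).
$$

\begin{lemma}\label{ros}
If $W\in L^4$ has order at most $r$, then $\E W^4\le16^r\sum_S\E v_S^2$, where the sum includes $S=\varnothing$.
\end{lemma}

\begin{proof}
For a vector $a$ and a centered random vector $Y$ in a Hilbert space, expansion of the fourth power gives
$$
\E|a+Y/2|^4\le|a|^4+\tfrac74|a|^2\E|Y|^2+\tfrac5{16}\E|Y|^4\le\bigl(|a|^2+\E|Y|^2\bigr)^2+\E|Y|^4 .
$$
This is the case $K=1$ of the following inequality for Hilbert-valued $F$:
$$
\E\Bigl|\sum_I2^{-|I|}F_I\Bigr|^4\le\sum_S\E\Bigl(\E\bigl(|\nabla_SF|^2\mid\xi_S\bigr)\Bigr)^2 .
$$
For general $K$, apply the case $K=1$ in the variable $\xi_K$, and use the induction hypothesis on the two resulting terms. In the first, regard $F$ as taking values in the $L^2$ space of $\xi_K$. In the second, apply it to $\nabla_KF$ with $\xi_K$ fixed. Finally take $F=\sum_I2^{|I|}W_I$.
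\end{proof}

\begin{proof}[Proof of Theorem~$\ref{core}$]
\textit{Step 1: the first relation in~\eqref{concl}.}
Put $\Lambda_s=\sum_{|S|=s}\E v_S^2$. Lemma~\ref{ros}, applied to $\nabla_jW$ with $\xi_j$ fixed, gives
$$
\sum_j\E(\nabla_jW)^4\le C(\Lambda_1+\ldots+\Lambda_r).
$$
Suppose that the right side does not tend to zero. Let $s\ge1$ be the largest index with $\Lambda_s\not\to0$, and pass to a subsequence along which $\Lambda_s$ is bounded away from zero. In this step $S$ ranges over sets of size $s$.

For a set $A$, put
$$
V_S=\sum_{I:\,I\cap A=S}W_I,\qquad u_S=\E(V_S^2\mid\xi_S)=\sum_{I:\,I\cap A=S}\E(W_I^2\mid\xi_S).
$$
The mean of $u_S$ over a uniformly random $A$ is at least $2^{-r}v_S$. By Jensen's inequality we can fix $A$ so that $\sum_S\E u_S^2\ge4^{-r}\Lambda_s$. Note that $V_S=0$ unless $S\subset A$, and that $V_S$ depends only on $\xi_S$ and $\xi_{A^c}$. For $p\ge2$ and all signs,
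\begin{equation}\label{V}
\Bigl\|\sum_S\eps_SV_S\Bigr\|_p\le C\|W\|_p,\qquad
\Bigl\|\sum_Su_S\Bigr\|_{p/2}\le C\|W\|_p^2 .
\end{equation}
The first bound follows from Lemma~\ref{mult}, applied to $\sum_b\Pi^A_{sb}W$ with the signs outside $A$ set equal to $1$. The second follows by averaging over the signs, since $\sum u_S=\E(\sum V_S^2\mid\xi_A)$.

By~\eqref{V}, the sums $\sum\E u_S$ and $\sum\E u_S^4$ are bounded. Moreover,
$$
\sum_S\E u_S^2\le\eta\sum_S\E u_S+\Bigl(\sum_S\PP\{u_S>\eta\}\Bigr)^{1/2}\Bigl(\sum_S\E u_S^4\Bigr)^{1/2}.
$$
Hence there is a fixed $\eta>0$ with $\sum_S\PP\{u_S>\eta\}\ge\eta$. Lemma~\ref{ros}, applied to $V_S$ with $\xi_S$ fixed, gives
$$
\E(V_S^4\mid\xi_S)\le16^r(u_S^2+e_S),\qquad e_S=\sum_{T\supsetneq S}\E(v_T^2\mid\xi_S).
$$
By the maximality of $s$, we have $\sum_S\E e_S\le2^r\sum_{t>s}\Lambda_t\to0$.

Consider the events $H_S=\{u_S>\eta,\ e_S\le\eta^2\}$, each determined by $\xi_S$. The sum $\lambda=\sum_S\PP(H_S)$ is bounded, and $\lambda\ge\eta/2$ for large $n$. H\"older's inequality $u_S^3\le\E(|V_S|\mid\xi_S)^2\,\E(V_S^4\mid\xi_S)$ shows that
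\begin{equation}\label{delta}
\E(|V_S|\mid\xi_A)=\E(|V_S|\mid\xi_S)\ge\delta:=4^{-r}\sqrt{\eta/2}\qquad\text{on }H_S .
\end{equation}

Fix a large integer $k$. Let $N_k$ be the number of ordered $k$-tuples of pairwise disjoint sets $S_1,\ldots,S_k$ for which all the events $H_{S_l}$ occur. Events with disjoint index sets are independent, and
$$
\max_j\sum_{S\ni j}\PP(H_S)\le\eta^{-1}\max_j\E(\nabla_jW)^2\to0 .
$$
Therefore $\E N_k=\lambda^k-o(1)$. On the other hand, $N_k\le(\eta^{-1}\sum u_S)^k$ and $[W]_{4k}\le k$, so~\eqref{V} gives $\limsup_n\E N_k^2\le(Ck^2/\eta)^{2k}$. Thus, for large $k$,
\begin{equation}\label{many}
\liminf_n\PP\{N_k>0\}\ge\liminf_n\frac{(\E N_k)^2}{\E N_k^2}\ge k^{-5k}.
\end{equation}

On the event $\{N_k>0\}$ choose the lexicographically first such tuple. It is a function of $\xi_A$. With all the $\xi_j$ fixed, the conditional mean of $\sum_S\eps_SV_S$ given $\eps_{S_1},\ldots,\eps_{S_k}$ is $\sum_l\eps_{S_l}V_{S_l}$, because a union of the $S_l$ has size $s$ only when it is one of them. Consequently,
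$$
\E_\eps\Bigl|\sum_S\eps_SV_S\Bigr|^p\ge2^{-k}\Bigl(\sum_{l=1}^k|V_{S_l}|\Bigr)^p .
$$
By~\eqref{delta} and Jensen's inequality, the mean of the right side given $\xi_A$ is at least $2^{-k}(k\delta)^p$. Taking $p=k\ln k$, we obtain from~\eqref{V} and~\eqref{many}
$$
C[W]_p\ge k\delta\,(2^{-k}k^{-5k})^{1/p}\ge e^{-6}\delta k .
$$
This contradicts $[W]_p=o(p/\ln p)=o(k)$.

\smallskip
\textit{Step 2: the second relation in~\eqref{concl}.}
Let real random variables $Y_j$ satisfy $\sum\E Y_j^4\to0$, and let $\sum Y_j^2$ be bounded in every $L^p$. Keeping only the terms in which $k$ distinct indices occur twice each, we get, for $k\ge2$,
$$
\E_\eps\Bigl(\sum\eps_jY_j\Bigr)^{2k}\ge(2k-1)!!\Bigl(\Bigl(\sum Y_j^2\Bigr)^k-\binom k2\sum Y_j^4\Bigl(\sum Y_j^2\Bigr)^{k-2}\Bigr).
$$
The subtracted term tends to zero in probability and is uniformly integrable. Since $(2k-1)!!\ge(k/e)^k$, it follows that, for even $p\ge4$ and random signs,
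\begin{equation}\label{rev}
\Bigl[\Bigl(\sum Y_j^2\Bigr)^{1/2}\Bigr]_p\le\frac3{\sqrt p}\Bigl[\sum\eps_jY_j\Bigr]_p .
\end{equation}

We apply~\eqref{rev} twice. Let $F=(\nabla_jW)_j\in\mathbb R^K$, so that $|F|^2=Q(W)$. Taking $Y_j=\nabla_jW$ and using Step~1 and Lemma~\ref{mult}, we get $[F]_p\le Cp^{-1/2}[W]_p$.

Next take $Y_j=\langle\nabla_jF,F\rangle/|F|$, with $Y_j=0$ if $F=0$. Then $Y_j^2\le|\nabla_jF|^2=Q(\nabla_jW)$. By Lemma~\ref{mult}, the sum $\sum|\nabla_jF|^2$ is bounded in every $L^p$, and
\begin{equation}\label{F4}
\sum_j\E|\nabla_jF|^4\le C\sum_j\E(\nabla_jW)^4\to0 .
\end{equation}
Also $|\sum\eps_jY_j|\le|\sum\eps_j\nabla_jF|$. Hence~\eqref{rev} and Lemma~\ref{mult} give
$$
\Bigl[\Bigl(\sum Y_j^2\Bigr)^{1/2}\Bigr]_p\le Cp^{-1/2}[F]_p\le Cp^{-1}[W]_p .
$$
The left side is nondecreasing in $p$, while the right side tends to zero. So the left side vanishes for every $p$, and $\sum_j\E\langle\nabla_jF,F\rangle^2=\E\bigl(Q(W)\sum Y_j^2\bigr)\to0$. Finally,
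$$
Q(W)=|\E_jF|^2+2\langle\nabla_jF,F\rangle-|\nabla_jF|^2,
$$
and the first term does not depend on $\xi_j$. By~\eqref{ES} and~\eqref{F4},
$$
\D Q(W)\le\sum_j\E\bigl(\nabla_jQ(W)\bigr)^2\le8\sum_j\E\langle\nabla_jF,F\rangle^2+2\sum_j\E|\nabla_jF|^4\to0 .
$$

\textit{Step 3: normality.}
Assume $\E W=0$ and put $V=\sum_{k=1}^rW^{(k)}/k$, so that $W=\sum_j\nabla_jV$. By Lemma~\ref{mult}, every fixed linear combination of the $W^{(k)}$ satisfies the hypotheses of the theorem. By Step~2, the variable
$$
\Gamma=\sum_j\nabla_jV\,\nabla_jW=\tfrac14\bigl(Q(W+V)-Q(W-V)\bigr)
$$
has variance tending to zero. Its mean is $\D W$. We have
$$
\E We^{itW}=\sum_j\E\,\nabla_jV\bigl(e^{itW}-e^{it\E_jW}\bigr)
=it\,\E\,\Gamma e^{itW}+O\Bigl(t^2\sum_j\E|\nabla_jV|(\nabla_jW)^2\Bigr).
$$
The remainder tends to zero by the Cauchy--Schwarz inequality and Step~1. Thus $\varphi(t)=\E e^{itW}$ satisfies $\varphi'(t)=-t\,\D W\varphi(t)+o(1)$ uniformly on bounded intervals, whence $\varphi(t)-e^{-t^2\D W/2}\to0$. The same argument applies to each $W^{(k)}$.
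\end{proof}

\section{Proofs of Theorems~\ref{main}--\ref{four}}

In the next two lemmas the $\xi_j$ are independent, and $W$ is a real function of order at most $r$ which need not be integrable. The quantities $\Delta_j$ and $J(W)$ are defined by~\eqref{J}.

\begin{lemma}\label{L0}
For $t,u>0$ and $p\ge1$,
\begin{equation}\label{weak}
\PP\{J(W)>t\}\le C\,\PP\{W^2>u\}+\frac{4ru}t,\qquad\|J(W)\|_p\le C(p,r)\|W\|_{2p}^2 .
\end{equation}
Suppose that $W\Rightarrow Z$ and that, for some $c$, either $\PP\{J(W)>c\}\to0$, or $W\in L^2$ and $\PP\{Q(W)>c\}\to0$. Then $Z$ has moments of all orders.
\end{lemma}

\begin{proof}
Take random signs and interchange $\xi_j$ and $\xi_j'$ whenever $\eps_j=-1$. This preserves the joint law. For fixed $\xi,\xi'$, the function $W$ becomes a polynomial $P(\eps)=\sum_{|S|\le r}c_S\eps_S$, and $J,Q$ become nonnegative polynomials of degree at most $2r$. The difference $\Delta_j$ is the change of $P$, and also of $\nabla_jW$ when this is defined, caused by reversing $\eps_j$. Hence $\E_\eps J=2\sum|S|c_S^2$ and
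\begin{equation}\label{cond}
2\D_\eps P\le\E_\eps J\le2r\,\E_\eps P^2,\qquad\E_\eps J\le2\E_\eps Q .
\end{equation}
For a nonnegative polynomial $H$ of degree at most $2r$ with coefficients depending on $\xi,\xi'$, the Bonami and Paley--Zygmund inequalities give
\begin{equation}\label{PZ}
\PP\{\E_\eps H>2u\}\le C\,\PP\{H>u\}.
\end{equation}
The first bound in~\eqref{weak} follows from~\eqref{PZ} with $H=P^2$, from~\eqref{cond} and from Markov's inequality. The second follows from~\eqref{cond} and Bonami's inequality.

Under either of the last assumptions, \eqref{cond} and~\eqref{PZ} show that $\D_\eps P\le2c$ with probability tending to one. On this event, $\E_\eps|P(\eps)-P(-\eps)|^p\le C(p,r)c^{p/2}$. Unconditionally, $P(\eps)$ and $P(-\eps)$ are independent copies of $W$. By Fatou's lemma, the difference of two independent copies of $Z$ has all moments, and so does $Z$.
\end{proof}

\begin{lemma}\label{reg}
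Let $W\Rightarrow Z$, $\E Z^2<\infty$ and $\max_j\E\min(1,|\Delta_j|)\to0$. Then there are functions $\tilde W$ of order at most $r$ such that $W-\tilde W\to0$ in probability, $\max_j\|\nabla_j\tilde W\|_2\to0$, and the variables $|\tilde W^{(k)}|^p$, $0\le k\le r$, are uniformly integrable for each integer $p\ge2$ with $\E|Z|^p<\infty$.

In particular, if $Z$ has all moments, then $\tilde W$ is regular and $[\tilde W]_p=\|Z\|_p$. If $\E W^2\to\E Z^2$, then $\|W-\tilde W\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\psi_M(x)=\max(-M,\min(x,M))$. Since $M^2\PP\{|Z|\ge M\}\to0$, we can choose $M=M_n\to\infty$ so slowly that $M^2\PP\{|W|>M\}\to0$ and that $Y=\psi_M(W)$ satisfies $\E|Y|^p\to\E|Z|^p$ for all the indicated $p$. Then $Y\Rightarrow Z$, and the variables $|Y|^p$ are uniformly integrable.

Color the indices with $r+1$ colors. For each subset of colors, replace $\xi_j$ by $\xi_j'$ at all indices of those colors, and form the alternating sum of the $2^{r+1}$ resulting values of $W$. This sum vanishes, since each term of $W$ misses some color. The same sum for $Y$ therefore vanishes outside an event of probability at most $2^{r+1}\PP\{|W|>M\}$, and it is bounded by $2^{r+1}M$. Its conditional mean given $\xi$ is the sum of the $Y_S$ over the sets $S$ meeting all colors. Under a uniformly random coloring, a set with $|S|>r$ meets all colors with probability at least $(r+1)^{-r-1}$. Hence
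$$
\sum_{|S|>r}\E Y_S^2\le CM^2\PP\{|W|>M\}\to0 .
$$
Put $\tilde W=\sum_{k\le r}Y^{(k)}$. Then $W-\tilde W\to0$ in probability.

For fixed $L$, write $Y=\psi_L(Y)+(Y-\psi_L(Y))$. By~\eqref{Bour}, the $k$th component of the first term is bounded in $L^{2p}$. That of the second is small in $L^p$, uniformly in $n$, when $L$ is large. This proves uniform integrability. Finally, the differences $\tilde\Delta_j$ formed from $\tilde W$ tend to zero in probability uniformly in $j$, and their squares are uniformly integrable. So $2\E(\nabla_j\tilde W)^2=\E\tilde\Delta_j^2\to0$ uniformly in $j$. The last assertions follow from uniform integrability.
\end{proof}

\begin{lemma}\label{blocks}
If {\rm(N)} holds and the sequence $U_n$ is tight, then an admissible block system exists.
\end{lemma}

\begin{proof}
Divide $\{1,\ldots,n\}$ into consecutive cells $1,\ldots,T$ of length $m_n$, the last possibly shorter, and add empty cells $0$ and $T+1$. For a set $G$ of cells, let $U^G$ be the statistic with these cells deleted. For $a<b$, obtain $X^{ab}$ from the row $X$ by taking the cells strictly between $a$ and $b$ from an independent copy of $X$. Put $d(Y,Y')=\E\min(1,|Y-Y'|)$ and
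$$
\iota(a,b)=d\bigl(U^{\{a,b\}}(X),U^{\{a,b\}}(X^{ab})\bigr).
$$
Outside the cells $a$ and $b$, the laws of $X$ and $X^{ab}$ differ by at most $3\beta_n(m_n)$ in total variation. By (N), uniformly over sets $G\supset\{a,b\}$ of bounded size,
\begin{equation}\label{iota}
\iota(a,b)=d\bigl(U^G(X),U^G(X^{ab})\bigr)+o(1).
\end{equation}
We have $\iota(a,a+1)=0$. The choice $G=\{a,b,b+1\}$ shows that $\iota(a,b+1)-\iota(a,b)\to0$ uniformly.

Fix $\eta>0$. Put $a_0=0$, and let $a_j$ be the least $b>a_{j-1}$ such that $\iota(a_{j-1},b)\ge\eta$ or $b=T+1$. Stop on reaching $T+1$. At every step $\iota(a_{j-1},a_j)\le\eta+o(1)$.

We claim that the number of steps is bounded. Suppose that $a_k\le T$ for infinitely many $n$, and consider the block system obtained by deleting the cells $a_1,\ldots,a_k$. It has properties 1) and 2). By~\eqref{iota}, for every $t>0$,
$$
k\eta-o(1)\le\sum_{j=1}^k\E\min(1,|\Delta_j|)\le\sqrt{2kt}+k\,\PP\{J_n>t\}.
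$$
By properties 1) and 2), tightness and~\eqref{weak}, there is a $t$ not depending on $k$ with $\limsup_n\PP\{J_n>t\}\le\eta/2$. Thus $k\le8t/\eta^2$, as claimed.

Deleting all the cells $a_j$ therefore gives a system with properties 1) and 2) for which $\max_j\E\min(1,|\Delta_j|)\le\eta+o(1)$. It remains to let $\eta=\eta_n$ tend to zero sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{main}$]
Existence is Lemma~\ref{blocks}. By properties 1) and 2), we may suppose that the blocks $\xi_j$ are independent and that $W\Rightarrow Z$. Whenever Lemma~\ref{reg} applies, \eqref{weak} gives
\begin{equation}\label{JJ}
\bigl|J(W)^{1/2}-J(\tilde W)^{1/2}\bigr|\le J(W-\tilde W)^{1/2}\to0\quad\text{in probability}.
\end{equation}
Clearly (a) implies (d), and (b) implies (c).

Assume (d). Fix $\eta>0$ and put $x_0=\eta p/\ln p$. For large $p$ and $x\ge x_0$ we have $(x/x_0)^p\le e^{px/x_0}\le e^{(2/\eta)x\ln x}$. Hence $\E|Z|^p=O(x_0^p)$, and so $\|Z\|_p=o(p/\ln p)$. Theorem~\ref{core} applies to $\tilde W$ and gives (a).

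To obtain (b), write $J(\tilde W)-Q(\tilde W)=\sum_jh_j$, where $h_j=\tilde\Delta_j^2/2-(\nabla_j\tilde W)^2$. As a function of the independent pairs $(\xi_l,\xi_l')$, the variable $h_j$ has order at most $2r$, and its mean in the $j$th pair is zero. So each Hoeffding component of $\sum h_j$ receives at most $2r$ contributions, and
$$
\E\Bigl(\sum_jh_j\Bigr)^2\le2r\sum_j\E h_j^2\le C\sum_j\E(\nabla_j\tilde W)^4\to0 .
$$
Together with~\eqref{concl} and~\eqref{JJ}, this proves (b) with $c_n=\E Q(\tilde W)$.

Assume (c). By Lemma~\ref{L0}, $Z$ has all moments, so $\tilde W$ is regular. By~\eqref{JJ}, $\PP\{J(\tilde W)>c+1\}\to0$. Since $J(\tilde W)$ is bounded in every $L^p$ by~\eqref{weak}, we get $[J(\tilde W)]_p\le c+1$ for all $p$. From $\nabla_j\tilde W=\E(\tilde\Delta_j\mid\xi)$ it follows that $Q(\tilde W)\le2\E(J(\tilde W)\mid\xi)$. Now~\eqref{subg} gives $\|Z\|_p=O(\sqrt p)$. Thus $Z$ has sub-Gaussian tails, and (d) holds.
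\end{proof}

\begin{proof}[Proofs of the corollaries]
Corollary~\ref{c1} follows from Lemma~\ref{blocks} and Theorem~\ref{main} by passing to convergent subsequences, since convergence of second moments is equivalent to uniform integrability of the squares. In Corollary~\ref{c2}, pass to a jointly convergent subsequence. Every linear combination of the statistics satisfies (N). Its limit is a finite sum of normal variables, so it satisfies (d) and is normal.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{ind}$]
Put $\xi_j=X_{n,j}$ and $W=U_n^*$. Then $Q_n=Q(W)$ and $1\le\E Q_n\le r$.

If $W\Rightarrow N(0,1)$, then $\tilde W$ is regular and $\|W-\tilde W\|_2\to0$. By~\eqref{ES}, $\E|Q(W)-Q(\tilde W)|\to0$, while $\D Q(\tilde W)\to0$ by Theorem~\ref{core}. So $Q_n/\E Q_n\to1$ in probability.

Conversely, let $Q_n/\E Q_n\to1$ in probability. These variables are nonnegative with mean one, so $Q_n$ is uniformly integrable. Pass to a subsequence with $W\Rightarrow Z$. By Lemmas~\ref{L0} and~\ref{reg}, $\tilde W$ is regular. The difference $R=W-\tilde W$ is bounded in $L^2$ and tends to zero in probability, hence in $L^1$. By Lemma~\ref{mult}, $Q(R)\to0$ in probability. As $Q(R)\le2Q(W)+2Q(\tilde W)$ is uniformly integrable, $\D R\le\E Q(R)\to0$. Thus $\E Z=0$, $\D Z=1$ and $[Q(\tilde W)]_p\le r$ for all $p$. By~\eqref{subg} and Theorem~\ref{core}, $Z$ is normal.

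In the symmetric case, $\E d_{n,j}^2\le r/n$ by~\eqref{ES}. Center and normalize the kernel so that $U_n=W$. Counting the $r$-sets which contain $S\cup\{j\}$ gives
$$
R_j=\nabla_jW+\sum_{S\not\ni j}\frac{r-|S|}{n-|S|}W_S,\qquad\bar R=\frac rnW .
$$
Hence $\sum_j\E(R_j-\bar R-\nabla_jW)^2\le4r^2/n$, and $\sum_j(R_j-\bar R)^2-Q_n\to0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{four}$]
Normalize so that $\D U_n=1$, which implies $F_nn^r\ge1$. Choose $K=K_n\to\infty$ so slowly that $Km_n=o(n)$ and $K\beta_n(m_n)F_n^2n^{2r}\to0$. Split the row into $K$ blocks of nearly equal length separated by gaps of length $m_n$. Let $W^{(k)}$ be the sum of the terms of $U_n^{(k)}$ whose indices lie in $k$ different blocks, and put $W=\sum_kW^{(k)}$. Only $o(n^k)$ terms are omitted, so $\D(U_n^{(k)}-W^{(k)})\to0$.

Every sum of distinct terms $g_{n;S}$ is bounded by $3^rF_nn^r$. Making the blocks independent therefore changes the first two moments of every subsum of $W$ by $o(1)$, uniformly, and changes the joint law by $o(1)$ in total variation. After this change, $W^{(k)}$ is exactly the $k$th Hoeffding component of $W$, and $\E W^2\to1$. Moreover, $\nabla_jW^{(k)}$ consists of the $O(n^k/K)$ terms which meet the $j$th block. Hence $\max_j\|\nabla_jW\|_2\to0$.

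If $W\Rightarrow N(0,1)$, then $\|W^{(k)}-\tilde W^{(k)}\|_2\le\|W-\tilde W\|_2\to0$, and Theorem~\ref{core} shows that every $W^{(k)}$ is asymptotically normal. The same then holds for $Y_n^{(k)}$. Conversely, if every $W^{(k)}$ is asymptotically normal, then $W^2$ is uniformly integrable and every limit point of $W$ has sub-Gaussian tails. By Lemma~\ref{reg} and Theorem~\ref{core}, $W\Rightarrow N(0,1)$.

Assume~\eqref{k4}, fix $k$, and pass to a subsequence with $Y_n^{(k)}\Rightarrow Z$. Then $\D Y_n^{(k)}\to\E Z^2$, and $\E Z^4\le3(\E Z^2)^2$ by Fatou's lemma. We may suppose that $\E Z^2>0$. Apply Lemma~\ref{reg} to $W^{(k)}$, and let $V$ be the $k$th component of the resulting function. Then $\|V-W^{(k)}\|_2\to0$, $\max_j\|\nabla_jV\|_2\to0$ and $\E V^4\to\E Z^4$. If $\E Z^4=3(\E Z^2)^2$, then $Z$ is normal by Theorem~\ref{dJ}.

It remains to exclude strict inequality. Let $V'$ be independent of $V$ and be the sum of $n$ independent terms, each the product of $k-1$ random signs and of an independent variable equal to $\pm1$ with probability $1/(2n)$ each and to $0$ otherwise. Its limit is a difference of independent Poisson variables, and its fourth cumulant tends to $1$. In the case of strict inequality, Theorem~\ref{dJ} would give $V+aV'$ a normal limit for a suitable $a>0$. This contradicts Cram\'er's decomposition theorem.
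\end{proof}

\section{Remarks About the Conditions}\label{s:rem}

The tail condition (d) is exact. A Poisson law arises as a limit already for $r=1$, and its tail is $e^{-(1+o(1))x\ln x}$.

Let $\eta_1,\eta_2,\ldots$ be independent random signs. Neither part of (N) can be omitted. For the $1$-dependent sequence $X_t=(\eta_t,\eta_{t+1})$, the sum $\sum_{t\le n}(\eta_t-\eta_{t+1})$ has a bounded nonnormal limit, and deletion is not negligible. For $X_t=\eta_1$, the sample mean has a bounded nonnormal limit, and deletion of $o(n)$ terms is negligible, but there is no mixing.

The order cannot be left unrestricted. The statistic $\sin(n^{-1/2}\sum_{t\le n}\eta_t)$ has $|\Delta_j|\le2n^{-1/2}$ and $J_n\le2$, but its limit is not normal.

Condition~\eqref{k4} cannot be replaced by the single condition $\E(U_n^*)^4\to3$. The statistic
$$
n^{-1/2}\sum_{j\le n}\eta_j+6cn^{-3/2}\sum_{j<k<l\le n}\eta_j\eta_k\eta_l
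$$
converges with all its moments to $\zeta+c(\zeta^3-3\zeta)$, where $\zeta$ is standard normal. The fourth cumulant of this limit is $24c+O(c^2)$ near $c=0$ and is positive for large $|c|$. It therefore vanishes at some $c<0$, although the limit is not normal for any $c\ne0$.

Our results give no rate of convergence and, unlike those of~\cite{MM}, do not assert the convergence of all moments.

\end{document}
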